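# SHARP MOMENT CONDITIONS FOR DONSKER CLASSES OF DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be the class of distribution functions of signed measures on $\mathbb R^d$ whose variation on $(-\infty,x]$ is at most $F(x)$, for a given nondecreasing function $F$. For $d\le3$ we find all functions $g\ge1$ such that $\mathscr F$ is $P$-Donsker whenever $Pg<\infty$. One consequence is that $\int F(x)P[x,\infty)^{-1/2}\,dP(x)<\infty$ is sufficient for $d\le3$. For $d\ge4$ we construct counterexamples to both directions of the characterization. The integrand then needs an extra factor $\sqrt{\log(e/P[x,\infty))}$, and no factor of smaller order suffices for all $F$ and $P$.

*Key words and phrases.* Donsker class, bounded variation, envelope function, maximal inequality, quasi-uniform sampling.

## 1. A general criterion

Give $\mathbb R^d$ the coordinatewise order and let $F:\mathbb R^d\to[0,\infty)$ be Borel measurable and nondecreasing. Let $\mathscr M$ be the set of positive Borel measures $\mu$ with $\mu(-\infty,x]\le F(x)$ for every $x$. We study the class $\mathscr F$ of functions
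$$f(x)=\int_{(-\infty,x]}\sigma\,d\mu,\qquad \mu\in\mathscr M,\quad \sigma\text{ Borel},\quad|\sigma|\le1 .$$
Write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ for the empirical process of a sample $X_1,\dots,X_n$ from a law $P$, and $S(x)=P[x,\infty)$ for the survival function. The class is *$P$-pre-Gaussian* if it lies in $\mathscr L_2(P)$ and indexes a tight Brownian bridge. It is *$P$-Donsker* if, moreover, $\mathbb G_n$ converges in distribution to this bridge in $l^\infty(\mathscr F)$. The symbol $\lesssim$ denotes inequality up to a universal constant.

Van der Vaart (1996), Theorem 1.1, proved that a class with integrable envelope is Donsker if its restrictions to the sets $\mathscr X_j$ of a measurable partition are Donsker and
$$\sum_j\sup_n \mathrm E^*\|\mathbb G_n\|_{\mathscr F1_{\mathscr X_j}}<\infty. \tag{1}$$
He deduced (Corollary 5.1) that the present class is Donsker if
$$\sum_jF(b_j)\,P(a_j,b_j]^{1/2}<\infty \tag{2}$$
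for some partition of $\mathbb R^d$ into intervals. On the line this leads to the optimal envelope condition $F\in L_{2,1}(P)$, also found by Dudley and Koltchinskii (1994). For $d\ge2$ we know of no sharp result for general $F$.

We ask which moment conditions $Pg<\infty$ can take the place of (2). For a Borel function $g:\mathbb R^d\to(0,\infty]$ define
$$\Lambda(g)=\sup_{\mu\in\mathscr M}\int\frac Fg\,d\mu .$$
Infinite values of $g$ restrict the set on which $P$ is concentrated. Requiring $g\ge1$ does not restrict the possible moment conditions.

**THEOREM 1.1.** *Let $d\le3$ and $g\ge1$. The following are equivalent:*

(i) *$\mathscr F$ is $P$-Donsker for every $P$ with $Pg<\infty$;*

(ii) *$\mathscr F$ is $P$-pre-Gaussian for every $P$ with $Pg<\infty$;*

(iii) *$\Lambda(g)<\infty$.*

*In that case $\mathrm E^*\|\mathbb G_n\|_{\mathscr F}\lesssim\sqrt{\Lambda(g)\,Pg}$ for every $n$ and every such $P$.*

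The theorem characterizes moment conditions, rather than individual laws. Section 2 derives an explicit integral test from it. Section 3 shows that it contains (2) and can halve the number of moments that (2) requires. Section 4 shows that for $d\ge4$ condition (iii) is neither sufficient nor necessary, and finds the exact order of the correction that makes it sufficient.

PROOF. Clearly (i) implies (ii). We use repeatedly that a measure stays in $\mathscr M$ if mass is discarded or moved upward in the order. Also $F(x)\delta_x\in\mathscr M$ for every $x$, so $F^2/g\le\Lambda(g)$.

*(iii) implies (i).* Let $Pg<\infty$, so that $PF^2<\infty$. Let $U$ be a Borel set and $\varepsilon_i$ independent Rademacher variables. By symmetrization [van der Vaart and Wellner (1996), Lemma 2.3.1],
$$\mathrm E^*\|\mathbb G_n\|_{\mathscr F1_U}\le\frac2{\sqrt n}\,\mathrm E\sup_{f\in\mathscr F}\Big|\sum_i\varepsilon_i(f1_U)(X_i)\Big| .$$
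The supremum on the right is measurable. Indeed, by moving mass upward we may restrict $\mu$ to the finite grid generated by the coordinates of the observations. Since $F$ is nondecreasing, only the constraints at grid points then matter. The supremum is thus the value of one of finitely many linear programs, selected in a Borel way, whose right-hand sides are the values of $F$ on the grid.

Condition on $X_i=x_i$ and drop the indices with $x_i\notin U$ or $F(x_i)=0$. Put $F_i=F(x_i)$. Call a nonempty set of the form $A(t)=\{i:x_i\ge t\}$ an *upper trace*, and write $\varepsilon(A)=\sum_{i\in A}\varepsilon_i$. A *packing* is a family of numbers $p_A\ge0$, indexed by the upper traces, such that $\sum_{A\ni i}p_A\le F_i$ for every $i$. If $f$ comes from $\mu\in\mathscr M$, then $p_A=\mu\{t:A(t)=A\}$ is a packing.

Fix $\lambda>0$ and set
$$h_i=\lambda\sqrt n\,F(x_i)/g(x_i),\qquad h(A)=\max_{i\in A}h_i.$$
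Then
$$\Big|\sum_i\varepsilon_if(x_i)\Big|\le\sum_Ap_A|\varepsilon(A)|,\qquad \sum_Ap_Ah(A)\le\lambda\sqrt n\,\Lambda(g). \tag{3}$$
For the second inequality, move the mass of $\{t:A(t)=A\}$ up to a point $x_i$, $i\in A$, with $h_i=h(A)$. The resulting measure belongs to $\mathscr M$.

The main step is the following maximal inequality, proved as Theorem A.3 in the Appendix. For $d\le3$, with the supremum taken over all packings,
$$\mathrm E_\varepsilon\sup_p\sum_Ap_A\big(|\varepsilon(A)|-h(A)\big)^+\lesssim\sum_i\frac{F_i}{h_i}. \tag{4}$$
Together with (3) it gives
$$\mathrm E^*\|\mathbb G_n\|_{\mathscr F1_U}\lesssim\inf_{\lambda>0}\big(\lambda\Lambda(g)+\lambda^{-1}Pg1_U\big)=2\sqrt{\Lambda(g)\,Pg1_U}.$$
For $U=\mathbb R^d$ this is the last assertion of the theorem.

Choose $b_j$ increasing to infinity in every coordinate, with $Pg1\{x\not\le b_j\}\le4^{-j}$. Put $\mathscr X_1=(-\infty,b_1]$ and $\mathscr X_j=(-\infty,b_j]\setminus(-\infty,b_{j-1}]$. Then (1) holds. The class $\mathscr F1_{\mathscr X_j}$ lies in $F(b_j)$ times the uniformly closed symmetric convex hull of the indicators of the VC class $\{[t,\infty)\cap\mathscr X_j\}$, and is therefore Donsker; compare van der Vaart (1996), Section 5. The partition theorem gives (i).

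*(ii) implies (iii).* Suppose $\Lambda(g)=\infty$. We first replace general measures in $\mathscr M$ by measures whose atoms have size comparable to $F$.

Given $M$, take $\mu\in\mathscr M$ with $\int F/g\,d\mu>M$. By monotone convergence we may assume that $\mu$ is finite and carried by finitely many of the sets $E_j=\{2^j\le F<2^{j+1}\}$, $j\in\mathbb Z$. Put $\mu_j=2^{-j}\mu|_{E_j}$.

For each nonzero $\mu_j$ draw $\lceil2^R\mu_j(E_j)\rceil$ independent points $x_i$ from its normalization. By the Glivenko–Cantelli theorem and the law of large numbers, for large $R$ there is a realization in $E_j$ with
$$2^{-R}\#\{i:x_i\le x\}\le\mu_j(-\infty,x]+1\quad\text{for all }x,\qquad 2^{-R}\sum_i\frac{F^2}g(x_i)\ge\frac12\int_{E_j}\frac Fg\,d\mu .$$
By Lemma A.4 there is a subfamily over which $F^2/g$ sums to at least $\frac12\int_{E_j}F/g\,d\mu$, and which has at most $K(\mu_j(-\infty,x]+2)$ members in each $(-\infty,x]$. Here $K$ is universal. It has no members there unless $2^j\le F(x)$. The union of the subfamilies, counted with multiplicity, therefore satisfies
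$$\sum_{z\le x}F(z)\le\sum_{j:\,2^j\le F(x)}2^{j+1}K\big(\mu_j(-\infty,x]+2\big)\le10KF(x).$$
In particular no point occurs more than $10K$ times. Delete repetitions and points where $g=\infty$. We obtain a finite set $B$ with
$$\frac1{10K}\sum_{z\in B}F(z)\delta_z\in\mathscr M,\qquad \rho(B):=\sum_{z\in B}\frac{F^2}g(z)\ge\frac M{20K}.$$

Take such sets $B_1,B_2,\dots$ with $\rho(B_m)\ge4^m$, and define
$$P=c\sum_{m\ge1}\frac{2^{-m}}{\rho(B_m)}\sum_{z\in B_m}\frac{F^2}{g^2}(z)\,\delta_z .$$
Since $g\ge1$, this is a probability measure for some $c\in[1,\infty)$, and $Pg=c$. On the other hand,
$$\sum_{z\in B_m}F(z)\sqrt{S(z)}\ge\sum_{z\in B_m}F(z)\sqrt{P\{z\}}\ge\sqrt{2^{-m}\rho(B_m)}\to\infty .$$
By the next lemma $\mathscr F$ is not $P$-pre-Gaussian. □

Let $\mathbb W$ be the centered Gaussian process on $L_2(P)$ with covariance $Pff'$.

**LEMMA 1.2.** *Let $d$ be arbitrary and $\mathscr F$ be $P$-pre-Gaussian. Then $\mathrm E\max_{f\in\mathscr F_0}\mathbb W(f)$ is bounded over finite $\mathscr F_0\subset\mathscr F$, and $\int\sqrt S\,d\mu$ is bounded over finitely supported $\mu\in\mathscr M$.*

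PROOF. The bridge $\mathbb G$ satisfies $\mathrm E\|\mathbb G\|_{\mathscr F}<\infty$, so the variances $\operatorname{var}_Pf$ are bounded. If $P(-\infty,b]>0$, then
$$|Pf|\le F(b)+\big(\operatorname{var}_Pf/P(-\infty,b]\big)^{1/2},$$
so the means are bounded too. The first assertion follows on writing $\mathbb W(f)=\mathbb G(f)+\xi Pf$ with an independent standard normal $\xi$. For the second, take the functions $\sum_z\pm\mu\{z\}1_{[z,\infty)}$. Their expected maximum is $\sqrt{2/\pi}\int\sqrt S\,d\mu$. □

## 2. Survival functions

For monotone functions on the line, Corollary 3.1 of van der Vaart (1996) gives the condition $\int F(1-G)^{-1/2}dG<\infty$, where $G$ is the distribution function of $P$. For $\mathscr F$ the same test is valid in dimensions two and three, whatever the dependence between the coordinates. We use the convention $0\cdot\infty=0$.

**COROLLARY 2.1.** *If $d\le3$ and*
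$$\int\frac F{\sqrt S}\,dP<\infty, \tag{5}$$
*then $\mathscr F$ is $P$-Donsker. If $P$ has independent, continuously distributed coordinates and $F(x)=\mu(-\infty,x]$ for a positive measure $\mu$, then (5) is also necessary.*

PROOF. For every nonincreasing $\phi:[0,1]\to[0,\infty]$ we have $S(t)\phi(S(t))\le\int_{[t,\infty)}\phi(S)\,dP$. Fubini's theorem gives, in any dimension,
$$\int S\phi(S)\,d\mu\le\int F\phi(S)\,dP,\qquad\mu\in\mathscr M. \tag{6}$$
Take $g=1\vee FS^{-1/2}$. Then $Pg<\infty$ and $F/g\le\sqrt S$, so $\Lambda(g)<\infty$ by (6) with $\phi(u)=u^{-1/2}$. Theorem 1.1 applies.

Under the additional assumptions $\int_{[t,\infty)}S^{-1/2}dP=2^d\sqrt{S(t)}$, so the integral (5) equals $2^d\int\sqrt S\,d\mu$. Restrict $\mu$ to a large cube and move its mass up to a fine grid. Since $S$ is continuous, Lemma 1.2 shows that $\int\sqrt S\,d\mu$ is finite if $\mathscr F$ is pre-Gaussian. □

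## 3. Partitions into intervals

For $d\le3$ Theorem 1.1 contains condition (2). Take $g=1\vee F(b_j)P(a_j,b_j]^{-1/2}$ on the $j$th interval, and $g=\infty$ on intervals of probability zero. Since $\mu(a_j,b_j]\le F(b_j)$ for $\mu\in\mathscr M$, both $\Lambda(g)$ and $Pg-1$ are bounded by the series (2).

The following example measures the loss in (2). Its envelope equals 1 almost surely, so moments of $F$ give no information.

**COROLLARY 3.1.** *Let $d=2$, $0<\kappa<1$, $q>0$ and $F(x)=(1+(x_1+x_2)^+)^\kappa$. Let $\mathscr P_q$ be the set of laws on the line $L=\{x_1+x_2=0\}$ with a finite $q$th moment. Then $\mathscr F$ is Donsker for every $P\in\mathscr P_q$ if and only if $q>\kappa$. If $q<\min(1,2\kappa)$, then some $P\in\mathscr P_q$ violates (2) for every partition.*

PROOF. Let $g=(1+|x_1|)^q$ on $L$ and $g=\infty$ elsewhere. Every $\mu\in\mathscr M$ gives mass at most $F(R,R)=(1+2R)^\kappa$ to $L\cap\{|x_1|\le R\}$. Hence $\Lambda(g)<\infty$ for $q>\kappa$.

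The image of $\kappa s^{\kappa-1}ds$ on $(0,\infty)$ under $s\mapsto(s,-s)$ belongs to $\mathscr M$, by the subadditivity of $s^\kappa$. It shows that $\Lambda(g)=\infty$ for $q\le\kappa$.

For the last assertion take $q<r<\min(1,2\kappa)$ and $P\{(k,-k)\}$ proportional to $k^{-1-r}$, $k\ge1$. Let $R$ be a positive integer, and suppose the $j$th interval contains $\ell_j$ of the atoms with $R\le k<2R$. Then $F(b_j)\ge\ell_j^\kappa$ and $\sum_j\ell_j=R$. The series (2) is thus at least a constant, depending only on $r$, times
$$R^{-(1+r)/2}\sum_j\ell_j^{\kappa+1/2}\ge R^{(\min(1,2\kappa)-r)/2}.$$
Let $R\to\infty$. □

## 4. Dimension four and higher

With an extra logarithm the sufficient conditions hold in every dimension.

**THEOREM 4.1.** *Let $d$ be arbitrary and $g>0$. If $\Lambda(g)<\infty$ and $\int_{F>0}g\log(e+g/F)\,dP<\infty$, then $\mathscr F$ is $P$-Donsker. In particular, it suffices that*
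$$\int F\sqrt{\frac{\log(e/S)}S}\,dP<\infty. \tag{7}$$

PROOF. We follow the proof of Theorem 1.1 and replace (4). Let
$$Z=\max_A\frac{|\varepsilon(A)|}{\sqrt{|A|\log(en/|A|)}} .$$
Orthants form a VC class. Hence, for $1\le k\le n$, the indicator vectors of the traces of size less than $2k$, together with zero, have Euclidean diameter at most $2\sqrt k$ and entropy integral at most $C_d\sqrt{k\log(en/k)}$. The tail form of Dudley's inequality [Vershynin (2018), Theorem 8.1.6] gives, for $y\ge1$,
$$\mathrm P\Big(\max_{|A|<2k}|\varepsilon(A)|>C_d'\,y\sqrt{k\log(en/k)}\Big)\le2\Big(\frac k{en}\Big)^{y^2}.$$
The sum of these bounds over powers of two $k\le n$ is at most $4e^{-y^2}$. Thus $\mathrm E_\varepsilon Z$ is bounded by a constant depending only on $d$.

Put $H(v)=\log(e+\sqrt n/v)$. For $0<a\le n$ and $v>0$,
$$\sqrt{a\log(en/a)}\le v+7aH(v)/v .$$
Indeed, if the left side exceeds $v$, then it is at most $a\log(en/a)/v$. In that case $\log(en/a)\le2\sqrt{n/a}$ yields $n/a\le4n^2/v^4$, whence $\log(en/a)\le7H(v)$.

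Take $a=|A|$ and $v=h(A)$. Since $H(v)/v$ decreases, every packing satisfies
$$\sum_Ap_A|\varepsilon(A)|\le Z\Big(\sum_Ap_Ah(A)+7\sum_iF_iH(h_i)/h_i\Big).$$
In view of (3),
$$\mathrm E^*\|\mathbb G_n\|_{\mathscr F1_U}\le C_d''\Big(\lambda\Lambda(g)+\frac1\lambda\int_{U\cap\{F>0\}}g\log\Big(e+\frac g{\lambda F}\Big)dP\Big).$$
This is finite. It becomes arbitrarily small, uniformly in $U\subset\{x\not\le b\}$, if first $\lambda$ is taken small and then $b$ large. The partition argument applies as before.

Under (7) take $g=F/\sqrt{S\log(e/S)}$ on $\{F>0\}$ and $g=1$ elsewhere. Then $\Lambda(g)<\infty$ by (6) with $\phi(u)=\sqrt{\log(e/u)/u}$. The integrability condition follows from $\log(e+g/F)\le2\log(e/S)$ on $\{F>0\}$. □

For $F\ge1$ and $\Lambda(g)<\infty$ it thus suffices that $Pg\log(e+g)<\infty$. Neither this logarithm nor the one in (7) can be reduced.

**THEOREM 4.2.** *Let $d\ge4$ and let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing with $\psi(t)=o(\log t)$. There exist $F\ge1$, $g\ge1$ and a discrete law $P$ such that*
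$$\Lambda(g)<\infty,\qquad Pg\psi(g)<\infty,\qquad\int F\sqrt{\frac{\psi(1/S)}S}\,dP<\infty,$$
*but $\mathscr F$ is not $P$-pre-Gaussian.*

The construction encodes planar rectangles as points of $\mathbb R^4$. This device comes from the lower bound for $\varepsilon$-nets of Pach and Tardos (2013). Csikós, Mustafa and Kupavskii (2019) used it for the VC dimension of $k$-fold unions. Here the orthants must also be disjoint on most of the atoms, in order to keep the envelope small.

We work in $\mathbb R^4$; for larger $d$ append zero coordinates to all points. Put $\tau_j=(3j,-3j,0,0)$ for $j\ge0$. Points in different cubes $\tau_j+[-1,1]^4$ are incomparable, and every $(-\infty,x]$ meets only finitely many of these cubes.

PROOF. *A finite configuration.* Let $m\ge1$, $N=2^m$ and $V=\{1,\dots,m\}\times\{0,1\}^m$. Two words $\alpha,\beta\in\{0,1\}^m$ define the *path*
$$\{(l,\beta_1\cdots\beta_l\alpha_{l+1}\cdots\alpha_m):1\le l\le m\}\subset V .$$
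These are the paths of the butterfly network. A *routing* is a map $\alpha\mapsto\beta(\alpha)$ whose $N$ paths partition $V$. The identity is an example.

Put $s(\beta)=\sum_i\beta_i2^{-i}$ and $s'(\alpha)=\sum_i\alpha_i2^{i-m-1}$. A path contains $v=(l,w)$ if and only if $\beta$ begins with $w_1\cdots w_l$ and $\alpha$ ends with $w_{l+1}\cdots w_m$. This is equivalent to $s(\beta)\in[a,b]$ and $s'(\alpha)\in[a',b']$, where the endpoints are the extreme values over such words. Define
$$x_v=(-a,b,-a',b'),\qquad t_{\alpha,\beta}=(-s(\beta),s(\beta),-s'(\alpha),s'(\alpha)).$$
These points lie in $[-1,1]^4$ and the $x_v$ are distinct. We have $t_{\alpha,\beta}\le x_v$ exactly when the path contains $v$. The function
$$\Phi_m(x)=\max_{\text{routings}}\#\{\alpha:t_{\alpha,\beta(\alpha)}\le x\}$$
is Borel and nondecreasing. It equals 1 at every $x_v$ and $N$ at $\mathbf 1=(1,1,1,1)$.

Let $\gamma_v$, $v\in V$, be independent standard normal variables. We construct a random routing with a sign on each path. At level 0 place a token at every word $\alpha$, carrying an independent symmetric sign $\sigma_\alpha$. At step $l$ pair the words $w,w'$ that differ only in position $l$. If their tokens have equal signs, leave them in place. Otherwise put the positive token at the word with the larger of $\gamma_{(l,w)},\gamma_{(l,w')}$, and the negative token at the other word. The positions after steps $1,\dots,m$ form a routing.

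The sign at $w$ just before step $l$ depends only on variables at earlier levels whose words agree with $w$ in positions $l,\dots,m$. The two signs in a pair are therefore independent of each other and of the normal variables at level $l$. They are symmetric, because they change sign when all underlying variables do.

Let $\sigma(v)$ be the sign of the path through $v$. Each of the $mN/2$ pairs contributes to $\sum_v\sigma(v)\gamma_v$ an amount with mean $\frac12\mathrm E|\gamma-\gamma'|=1/\sqrt\pi$. Hence
$$\mathrm E\sum_{v\in V}\sigma(v)\gamma_v=\frac{mN}{2\sqrt\pi}. \tag{8}$$

*The law and the envelope.* For $j\ge1$ choose $m_j$ with $\psi_j:=\psi(16^{m_j})\le8^{-j}m_j$. Then $m_j\ge8^j$. Set
$$N_j=2^{m_j},\qquad u_j=N_j^{-4},\qquad c_j=j/\sqrt{m_j},\qquad M_j=c_jN_j .$$
Thus $c_j\le1\le M_j$, $M_jN_j\sqrt{u_j}=c_j$ and $\sum_jc_j\sqrt{\psi_j}<\infty$. Define
$$F(x)=1\vee\sum_{j\ge1}M_j\Phi_{m_j}(x-\tau_j).$$

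Using the configuration with $m=m_j$, give mass $u_j/m_j$ to each point $\tau_j+x_v$ and mass $u_j$ to $\tau_j+\mathbf 1$. Call this set of atoms $B_j$. These masses total $\sum_j(N_j+1)u_j<1/2$. Put the remaining mass at the origin, where $F=1$. Finally let $g=F/\sqrt{u_j\psi_j}$ on $B_j$, $g(0)=1$, and $g=\infty$ elsewhere.

We have $F(\tau_j+x_v)=M_j$ and $F(\tau_j+\mathbf 1)=M_jN_j$, so $\int_{B_j}F\,dP=2c_j\sqrt{u_j}$. On $B_j$ we have $S\ge u_j$ and $1\le g\le1/u_j$. It follows that
$$\int_{B_j}g\psi(g)\,dP\le2c_j\sqrt{\psi_j},\qquad\int_{B_j}F\sqrt{\psi(1/S)/S}\,dP\le2c_j\sqrt{\psi_j}.$$
Every $\mu\in\mathscr M$ has $\mu(B_j)\le F(\tau_j+\mathbf 1)=M_jN_j$, so $\Lambda(g)\le1+\sum_jc_j\sqrt{\psi_j}$. The three quantities in the theorem are therefore finite.

For every routing and every choice of signs, the function
$$f=M_j\sum_\alpha\sigma_\alpha1_{[\tau_j+t_{\alpha,\beta(\alpha)},\,\infty)}$$
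belongs to $\mathscr F$ and vanishes at all atoms outside $B_j$. Apply (8) to $\gamma_v=\sqrt{m_j/u_j}\,\mathbb W(1_{\{\tau_j+x_v\}})$. The normal variable at $\tau_j+\mathbf 1$ is independent of the construction and contributes mean zero. The expected maximum of $\mathbb W$ over these finitely many functions is thus at least
$$M_j\sqrt{\frac{u_j}{m_j}}\;\frac{m_jN_j}{2\sqrt\pi}=\frac j{2\sqrt\pi}.$$
This is unbounded, and Lemma 1.2 completes the proof. □

The other direction of Theorem 1.1 also fails from dimension four on.

**THEOREM 4.3.** *For $d\ge4$ there exist $F$ and $g\ge1$ such that $\Lambda(g)=\infty$, while $\mathscr F$ is $P$-Donsker for every $P$ with $Pg<\infty$.*

PROOF. We use the following consequence of Chen, Pach, Szegedy and Tardos (2009), Theorem 9; see also Pach and Tardos (2013), Section 3. For every $k\ge2$ and $\delta>0$ there is a nonempty finite set $Y\subset[0,1]^2$ such that every subset with more than $\delta|Y|$ points contains a $k$-point set of the form $Y\cap Q$, with $Q$ a closed axis-parallel rectangle.

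Let $Y_k$ be such a set for $\delta=k^{-2}$, and put $n_k=|Y_k|$. Define
$$B_k=\tau_k+\{(y_1,-y_1,y_2,-y_2):y\in Y_k\},\qquad F(x)=\sum_{k\ge2}\Big\lceil\frac{\#\{z\in B_k:z\le x\}}k\Big\rceil .$$
Let $g=n_k$ on $B_k$ and $g=\infty$ outside $B=\bigcup_kB_k$. The points of $B$ are pairwise incomparable, so $F=1$ on $B$. The measure with mass $1/k$ at each point of each $B_k$ belongs to $\mathscr M$. Therefore $\Lambda(g)\ge\sum_k1/k=\infty$.

Let $f\in\mathscr F$ come from $\mu$. For $z\in B$ the function $F$ vanishes on $(-\infty,z]\setminus\{z\}$. This set is a countable union of lower orthants and hence $\mu$-null, so $|f(z)|\le\mu\{z\}\le1$.

If $[a,b]\times[a',b']\subset[0,1]^2$ contains exactly $k$ points of $Y_k$, then $F(\tau_k+(b,-a,b',-a'))=1$. The sum of $|f|$ over the corresponding points of $B_k$ is then at most 1. Consequently $|f|>1/k$ at no more than $n_k/k^2$ points of $B_k$, and
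$$\sum_{z\in B}\frac{f^2(z)}{g(z)}\le\sum_{k\ge2}\frac2{k^2}<2 .$$

For $x\in B$ we can write $f(x)=\langle f/\sqrt g,\sqrt{g(x)}\,e_x\rangle$, where $e_x$ are the unit vectors of $l_2(B)$. If $Pg<\infty$, then $P(B)=1$ and $\sqrt{g(X_1)}\,e_{X_1}$ has a finite second moment. The central limit theorem in Hilbert space and the continuous mapping theorem show that $\mathscr F$ is Donsker. □

## APPENDIX

We prove inequality (4) and the selection lemma used in Theorem 1.1. Both proofs use repeated random halving together with an ordering of the points. This is the quasi-uniform sampling method of Varadarajan (2010), as developed by Chan, Grant, Könemann and Sharpe (2012) for weighted covering problems. For (4) we run a chaining argument along the successive samples and charge each link to a point common to all the sets that use it. This allows arbitrary weights $F_i$. Related unweighted bounds are the shallow packing estimates of Dutta, Ezra and Ghosh (2016).

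Fix $x_1,\dots,x_n\in\mathbb R^3$, not necessarily distinct, and numbers $F_i\ge0$. Lower dimensions are included by appending zeros. *Lower traces* are the nonempty sets $\{i:x_i\le x\}$.

**LEMMA A.1.** *Every $Y\subset\{1,\dots,n\}$ has a linear order $\preceq$ with the following property. For $i\in Y$ let $\mathscr T_i$ be the collection of distinct sets $A\cap\{j\in Y:j\succeq i\}$, where $A$ is an upper trace containing $i$. Then $\sum_{T\in\mathscr T_i}|T|^{-5}\le C_0$ for a universal constant $C_0$. The same statement holds for lower traces.*

PROOF. Clarkson and Shor (1989) proved that half-spaces cut off $O(mk^2)$ subsets of size at most $k$ from $m$ points in general position in $\mathbb R^3$. We transfer this bound to traces as in Pach and Tardos (2013).

Let $\rho_c(i)$ be the rank within $Y$ of the $c$th coordinate of $x_i$, with ties broken arbitrarily. A trace on $Y$ has the form $\{i:\rho_c(i)\ge t_c,\ c=1,2,3\}$ for integers $t_c$. The sum $\sum_c4^{t_c-\rho_c(i)}$ is at most 3 on this set and at least 4 off it. Thus the set is cut off by a half-space from the points $(4^{-\rho_c(i)})_{c\le3}$, also after a small perturbation into general position.

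Summing over the distinct nonempty traces $T$ on $Y$, we obtain
$$\sum_{i\in Y}\sum_{T\ni i}|T|^{-5}=\sum_T|T|^{-4}\lesssim|Y|\sum_kk^{-2}.$$
Some $i$ therefore has inner sum at most $C_0$. Make it the first element and repeat with $Y\setminus\{i\}$. For lower traces reflect the points. □

**LEMMA A.2.** *For $k=2^R$, with $R\ge0$ an integer, and $s\ge1$,*
$$\mathrm E\sup_p\sum_{k\le|A|<2k}p_A\big(|\varepsilon(A)|-s\sqrt k\big)^+\lesssim\frac1{s^2\sqrt k}\sum_iF_i .$$

PROOF. Let $Y_R=\{1,\dots,n\}$. Obtain $Y_{r-1}$ from $Y_r$ by keeping each element with probability $1/2$, independently of everything else. Call $T\subset Y_r$ *regular at level $r$* if $r>16$ and
$$\Big||T\cap B\cap Y_{r-1}|-\tfrac12|T\cap B|\Big|\le2^{3r/4}\quad\text{for every upper trace }B .$$
Let $\mathscr A_R$ be the collection of upper traces with $k\le|A|<2k$. Let $\mathscr A_{r-1}$ consist of the $A\in\mathscr A_r$ for which $A\cap Y_r$ is regular at level $r$. Thus $\mathscr A_r$ is empty unless $r=R$ or $16\le r<R$.

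For $A\in\mathscr A_r$ and every upper trace $B$, telescoping gives
$$\big|2^{-r}|A\cap B\cap Y_r|-k^{-1}|A\cap B|\big|\le2\sum_{l>r}2^{-l/4}\le11\cdot2^{-r/4}.$$
Taking $B=A$ shows that $0<|A\cap Y_r|\le3\cdot2^r$; for $r=R$ this holds by definition. Suppose $A,A'\in\mathscr A_r$ have the same intersection with $Y_r$. Taking $B=A$ and $B=A'$, and then interchanging the two sets, gives
$$|A\triangle A'|\le44\cdot2^{-r/4}k. \tag{9}$$

Divide $\mathscr A_r$ into classes according to $T=A\cap Y_r$. Let $\pi_rA$ be a representative of the class of $A$, chosen by a fixed rule. For $A\in\mathscr A_r$ define
$$\Delta_r(T)=\begin{cases}\varepsilon(\pi_rA)-\varepsilon(\pi_{r-1}A),&\text{if }T\text{ is regular at level }r,\\ \varepsilon(\pi_rA),&\text{otherwise.}\end{cases}$$
This depends on $A$ only through $T$. Since $\pi_RA=A$, we have
$$\varepsilon(A)=\sum_{r:\,A\in\mathscr A_r}\Delta_r(A\cap Y_r).$$

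Put $\theta_r=2^{-r/16}/25$, so that $\sum_{r\ge0}\theta_r<1$, and let $\xi_r(T)=(|\Delta_r(T)|-\theta_rs\sqrt k)^+$. Order $Y_r$ as in Lemma A.1, by a rule depending only on $Y_r$, and let $z_r(T)$ be the first element of $T$. All members of the class of $T$ contain $z_r(T)$, so their total weight in any packing is at most $F_{z_r(T)}$. Hence
$$\sup_p\sum_{A\in\mathscr A_R}p_A\big(|\varepsilon(A)|-s\sqrt k\big)^+\le\sum_r\sum_TF_{z_r(T)}\,\xi_r(T), \tag{10}$$
where $T$ runs through the classes at level $r$.

If $\Delta$ is a sum of at most $N$ independent signs, Khintchine's inequality gives
$$\mathrm E(|\Delta|-t)^+\le t^{1-q}\,\mathrm E|\Delta|^q\le C_q\,t^{1-q}N^{q/2},\qquad t>0,\ q\ge1.$$
For regular $T$, use $q=112$ and (9) at level $r-1$. This yields $\mathrm E_\varepsilon\xi_r(T)\lesssim2^{-7r}s^{-2}\sqrt k$. For other $T$, use $q=3$ and $N=2k$. This yields $\mathrm E_\varepsilon\xi_r(T)\lesssim2^{r/8}s^{-2}\sqrt k$.

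The classes at level $r$ are determined by $Y_R,\dots,Y_r$. There are at most $(|T|+1)^3$ distinct sets $T\cap B$. By Hoeffding's inequality, for $r>16$ the conditional probability that a given class is not regular is at most
$$2(3\cdot2^r+1)^3\exp\big(-\tfrac23\,2^{r/2}\big)\lesssim2^{-8r}.$$
For $r\le16$ the bound $\lesssim2^{-8r}$ is trivial. In all cases, therefore,
$$\mathrm E\big(\xi_r(T)\mid Y_R,\dots,Y_r\big)\lesssim2^{-7r}s^{-2}\sqrt k .$$

If $z_r(T)=i$, then $T\in\mathscr T_i$ and $|T|\le3\cdot2^r$. By Lemma A.1 there are $\lesssim2^{5r}$ such classes. Finally $\mathrm P(i\in Y_r)=2^r/k$. The mean of the right side of (10) is thus bounded by a multiple of
$$\sum_{r=0}^R2^{5r}\cdot2^{-7r}s^{-2}\sqrt k\cdot\frac{2^r}k\sum_iF_i\le\frac2{s^2\sqrt k}\sum_iF_i .\qquad\square$$

**THEOREM A.3.** *Inequality (4) holds for all points $x_i\in\mathbb R^3$ and all numbers $F_i\ge0$ and $h_i>0$.*

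PROOF. Let $k$ and $s$ run through $1,2,4,\dots$. Say that $A$ has type $(k,s)$ if $k\le|A|<2k$ and $s$ is the least value with $h(A)<2s\sqrt k$. The restriction of a packing to this type is a packing for the numbers $F_i1\{h_i<2s\sqrt k\}$.

If $s\ge2$, then $h(A)\ge s\sqrt k$. By Lemma A.2 the type contributes to the left side of (4) at most a multiple of
$$s^{-2}k^{-1/2}\sum_iF_i1\{h_i<2s\sqrt k\}.$$
The same bound holds for $s=1$. Indeed, $|\varepsilon(A)|\le\sqrt k+(|\varepsilon(A)|-\sqrt k)^+$, and the total weight of the type is at most $k^{-1}\sum_iF_i1\{h_i<2\sqrt k\}$.

Summation over $k$ gives a multiple of $s^{-1}\sum_iF_i/h_i$. Summation over $s$ completes the proof. □

The last lemma is a variant of the rounding theorem for geometric packing problems of Ene, Har-Peled and Raichel (2017). We include a direct proof of the form that we need.

**LEMMA A.4.** *There is a universal constant $K$ such that for every integer $R\ge0$ there is a random set $I\subset\{1,\dots,n\}$ with $\mathrm P(i\in I)\ge2^{-R}$ for every $i$ and, with probability 1,*
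$$|I\cap D|\le K(2^{-R}|D|+1)\quad\text{for every lower trace }D.$$

PROOF. Choose an integer $r_1\ge1$ such that $C_0t^5\exp(-2\sqrt{t+2^r})\le2^{-r}$ for all $t\ge1$ and $r>r_1$. If $R\le r_1$, take $I=\{1,\dots,n\}$ and $K\ge2^{r_1}$.

Otherwise start from $Y_R=\{1,\dots,n\}$. Given $Y_r$ with $r>r_1$, order it by Lemma A.1 for lower traces. Form $H\subset Y_r$ by keeping each element independently with probability $1/2$. Let $Y_{r-1}$ consist of the $i\in H$ for which
$$|(T\setminus\{i\})\cap H|\le\tfrac12|T|+(|T|+2^r)^{3/4}\quad\text{for every }T\in\mathscr T_i .$$
This requirement is independent of the event $i\in H$. By Hoeffding's inequality it fails with probability at most
$$\sum_{T\in\mathscr T_i}\exp\big(-2\sqrt{|T|+2^r}\big)\le2^{-r}.$$
Thus $I=Y_{r_1}$ satisfies $\mathrm P(i\in I)\ge2^{r_1-R}(1-2^{-r_1})\ge2^{-R}$.

Let $D$ be a lower trace. If $D\cap Y_{r-1}$ is nonempty, apply the requirement to its first element. This gives
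$$|D\cap Y_{r-1}|\le1+\tfrac12|D\cap Y_r|+(|D\cap Y_r|+2^r)^{3/4},$$
which also holds when the intersection is empty. The numbers $y_r=2^{-r}|D\cap Y_r|+1$ therefore satisfy $y_{r-1}\le(1+4\cdot2^{-r/4})y_r$. The product of these factors converges, so $|I\cap D|\le2^{r_1}y_{r_1}\lesssim y_R=2^{-R}|D|+1$. □
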